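\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sm}{softmax}

\title{Minimizability Gaps of Cross-Entropy Loss Functions:\\
Tight Comparisons and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
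The $\sH$-consistency bounds for cross-entropy and the other comp-sum losses $\ell_\tau$ contain a \emph{minimizability gap} $\sM_\tau$, which training cannot reduce. Mao, Mohri and Zhong (2023) showed that, for deterministic labels, an upper bound on this gap decreases with $\tau$. Does the gap itself decrease? We answer this question for arbitrary distributions and for hypothesis sets closed under scaling, such as linear models and neural networks.
The gaps are not monotone, but the normalized gaps $2^\tau(2-\tau)\sM_\tau$ are non-increasing up to cross-entropy ($\tau=1$). Beyond that point the order breaks down: with $n$ classes, moving from $\tau>1$ to $\sigma\in(\tau,2)$ multiplies the normalized gap by at most $(n/2)^{(\sigma-\tau)(\tau-1)/(2-\tau)}$, and this is \emph{tight} within a factor of two.
We then characterize, up to a common factor, the vectors of gaps that can be approached. In particular, linear models put the gaps of generalized cross-entropy losses in any prescribed order. We also find the optimal exponents of non-linear comparisons, in both directions.
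Finally, we prove a lower bound for all smooth convex comp-sum losses. Each one either has a positive gap on a problem where cross-entropy has none, or has at least half the normalized gap of cross-entropy on every problem. The factor one half is optimal.
\end{abstract}

\section{Introduction}

Cross-entropy belongs to a one-parameter family of surrogate losses, the \emph{comp-sum losses} $\ell_\tau$ of \citet{mao2023cross}. The family runs from the sum-exponential loss ($\tau=0$), through cross-entropy ($\tau=1$) and generalized cross-entropy ($1<\tau<2$), to the mean absolute error ($\tau=2$). For a given hypothesis set $\sH$, which member has the best guarantee?

The $\sH$-consistency bounds of \citet{mao2023cross} control the zero-one error by the sum of two terms: the surrogate estimation error and the minimizability gap $\sM_\tau(\sH)$. Only the first can be reduced by training. Later work showed that such bounds have the same square-root growth for a wide range of smooth losses, and singled out the gaps as what distinguishes these losses \citep{mao2024universal}. Little is known, however, about how the gaps compare. \citet[Section~4]{mao2023cross} prove that certain \emph{upper bounds} on them decrease with $\tau$ when labels are \emph{deterministic}. In their Section~6.1, they interpret experiments on the premise that the gaps themselves decrease. As far as we know, no comparison of the actual gaps is available for general distributions.

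This paper determines how far that ordering extends. Let $c_\tau=2^\tau(2-\tau)$. For $0\le\tau<\sigma<2$ and $n$ classes, we prove that
\begin{equation}\label{eq:main}
c_\sigma\sM_\sigma(\sH)\le\Big(\frac n2\Big)^{\kappa}c_\tau\sM_\tau(\sH),
\qquad
\kappa=\frac{(\sigma-\tau)\max\{\tau-1,0\}}{2-\tau},
\end{equation}
for every distribution and every symmetric, complete hypothesis set closed under scaling. For $\tau\le1$, the quantity $\sqrt{c_\tau\sM_\tau(\sH)}$ is the square-root guarantee of \citet{mao2023cross} at zero estimation error. Thus, among the convex members of the family, cross-entropy has the best such guarantee on every problem.

Most of our results are lower bounds. We show that \eqref{eq:main} is exact for $\tau\le1$ and tight within a factor of two otherwise, so that increasing $\tau$ can increase the gap by a power of $n$. We show that, when $n$ is unrestricted, the inequalities \eqref{eq:main} with $\tau\le1$ are the \emph{only} constraints on the proportions of the gaps, even for linear models. We find the best exponents for non-linear comparisons. Lastly, we consider comp-sum losses built from general smooth functions, whose study \citet{mao2023cross} left open, and show that no convex loss of this form improves uniformly on cross-entropy by more than a factor of two.

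Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:linear} presents \eqref{eq:main} and its converses, Section~\ref{sec:nonlinear} the non-linear comparisons, and Section~\ref{sec:general} the lower bound for general comp-sum losses. Section~\ref{sec:discussion} discusses the assumptions and what remains open. Related work is reviewed in Appendix~\ref{app:related}, and the remaining appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\sX$ be the input space and $[n]=\{1,\dots,n\}$, $n\ge2$, the label set. Given a distribution over $\sX\times[n]$, we write $p(x)$ for the vector of conditional label probabilities. A hypothesis $h$ assigns to each $x$ a score vector $h(x)\in\Rset^n$. For a loss $\ell\colon\Rset^n\times[n]\to\Rset_+$, the conditional risk, its infimum, and the excess risk are
\[
\sC_\ell(p,z)=\sum_y p_y\ell(z,y),\quad
\sC^*_\ell(p)=\inf_{z\in\Rset^n}\sC_\ell(p,z),\quad
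\sE_\ell(h)=\E_x\big[\sC_\ell(p(x),h(x))-\sC^*_\ell(p(x))\big].
\]

\textbf{Hypothesis sets.} A set $\sH$ is symmetric and complete, in the sense of \citet{mao2023cross}, when $\{h(x):h\in\sH\}=\Rset^n$ for all $x$. Its minimizability gap is then
\[
\sM_\ell(\sH)=\inf_{h\in\sH}\sE_\ell(h),
\]
and $\sE_\ell(h)$ is the estimation error of $h$ plus this gap. We call $\sH$ \emph{admissible} if, in addition, $\lambda h\in\sH$ for all $h\in\sH$ and $\lambda>0$. Neural networks with an unconstrained affine output layer are admissible. So is the linear set $\Hlin=\{x\mapsto Wx:W\in\Rset^{n\times d}\}$ on $\Rset^d\setminus\{0\}$.

\textbf{Comp-sum losses.} These are the losses of the form
\begin{equation}\label{eq:compsum}
\ell(z,y)=\Phi_1\Big(\sum_{j\ne y}\Phi_2(z_y-z_j)\Big).
\end{equation}
The loss $\ell_\tau$ has $\Phi_2(t)=e^{-t}$ and $\Phi_1(u)=\Phi^\tau(u)=\int_0^u(1+v)^{-\tau}dv$. With $s=\sm(z)$, it equals $(1-s_y^{\tau-1})/(\tau-1)$ for $\tau\neq1$ and $-\log s_y$ for $\tau=1$. It is convex in $z$ exactly when $\tau\le1$. We abbreviate the subscript $\ell_\tau$ to $\tau$, and omit $\sH$ when it is clear.

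\textbf{Normalized gaps.} For $\tau\in[0,1]$, \citet[Section~3.1]{mao2023cross} prove
\begin{equation}\label{eq:source}
\sE_{\ell_{0-1}}(h)\le\sqrt{c_\tau\,\sE_\tau(h)},\qquad c_\tau=2^\tau(2-\tau).
\end{equation}
We define the \emph{normalized gap} by $\sN_\tau=c_\tau\sM_\tau$ for $\tau<2$, and we set $\sN_2=\sM_2$. As the estimation error tends to zero, the right-hand side of \eqref{eq:source} tends to $\sqrt{\sN_\tau}$.

\section{Linear Comparisons of Minimizability Gaps}\label{sec:linear}

\subsection{Comparison Guarantees}

Our first result bounds the excess risk for one comp-sum loss by the excess risk for another. We allow $\tau<0$, since this case arises in Section~\ref{sec:general}.

\begin{theorem}[\textbf{Comparison of gaps}]\label{thm:upper}
Let $\sigma\in[0,2)$ and $\tau<\sigma$, and let $\kappa$ be as in \eqref{eq:main}. For any distribution and any hypothesis $h$,
\[
c_\sigma\,\sE_\sigma\Big(\frac{2-\tau}{2-\sigma}\,h\Big)\le\Big(\frac n2\Big)^\kappa c_\tau\,\sE_\tau(h).
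\]
Consequently, $\sN_\sigma(\sH)\le(n/2)^\kappa\sN_\tau(\sH)$ for any admissible $\sH$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, writes each excess risk as an integral of weighted variances. A label-by-label comparison of the weights does not give the right constant, because the weight of the most likely label can increase with $\tau$. We show that the other labels compensate for this increase.

\begin{theorem}[\textbf{Tightness}]\label{thm:tight}
Let $0\le\tau<\sigma<2$ and $n\ge2$. Let $K$ be the smallest constant such that $\sN_\sigma(\Hlin)\le K\sN_\tau(\Hlin)$ in all dimensions and for all distributions with $n$ classes. Then,
\[
\max\Big\{1,\ \frac12\Big(\frac n2\Big)^\kappa\Big\}\le K\le\Big(\frac n2\Big)^\kappa .
\]
In particular, $K=1$ if $\tau\le1$ or $n=2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For large $n$, the examples have two competing labels and many rare ones. Under $\ell_\tau$, the rare labels absorb most of the optimal softmax mass, which hides a poor fit between the two competitors. Under $\ell_\sigma$, the optimal softmax is more concentrated and the poor fit is exposed. The exponent $\kappa$ can be arbitrarily close to one.

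\subsection{Characterization of Attainable Gaps}

Could there be further relations, involving three or more losses? Let $T\subset[0,2]$ be finite. We call $f\colon T\to(0,\infty)$ \emph{attainable} if, for every $\eta>0$, there are a number of classes, a distribution, an admissible $\sH$ and a factor $\lambda>0$ such that $|\lambda\sN_\tau(\sH)-f(\tau)|\le\eta$ for all $\tau\in T$.

\begin{theorem}[\textbf{Attainable gaps}]\label{thm:profile}
A function $f\colon T\to(0,\infty)$ is attainable if and only if
\[
f(\sigma)\le f(\tau)\quad\text{for all $\tau,\sigma\in T$ with $\tau\le1$ and $\tau<\sigma<2$}.
\]
It is attainable with two classes if and only if it is non-increasing on $T\setminus\{2\}$. In both cases, it is attainable with $\Hlin$ and finitely supported distributions.
\end{theorem}

Thus, finitely many generalized cross-entropy losses can have their gaps in any order, with arbitrarily large ratios. The proof, also in Appendix~\ref{app:lower}, builds a linear classification problem whose gap behaves like the conductance of a series-parallel network, with components that switch on and off as $\tau$ varies.

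\begin{corollary}[\textbf{Ordering of the gaps}]\label{cor:order}
Let $0\le\tau<\sigma\le2$. The inequality $\sM_\sigma(\sH)\le\sM_\tau(\sH)$ holds for all $n$, all distributions and all admissible $\sH$ if and only if $2^\sigma(2-\sigma)\ge2^\tau(2-\tau)$.
\end{corollary}

The gap is therefore guaranteed to decrease only up to $\tau=2-1/\log2\approx0.557$. For the five values of $\tau$ in the experiments of \citet{mao2023cross}, the complete list of linear constraints is generated by non-negativity and
\[
\sM_{1/2}\le\tfrac{2\sqrt2}{3}\,\sM_0,\qquad
\sM_1\le\tfrac{3}{2\sqrt2}\,\sM_{1/2},\qquad
\sM_{3/2}\le\sqrt2\,\sM_1 .
\]
In the chain $\sM_0\ge\sM_1\ge\sM_{3/2}\ge\sM_2$ suggested by their upper bounds, the first inequality always holds and the other two can fail.

\section{Non-Linear Comparisons of Minimizability Gaps}\label{sec:nonlinear}

The large ratios in Theorem~\ref{thm:profile} occur when the gaps are small. This leaves room for bounds on one gap by a power of another. For $0\le\tau<\sigma\le2$, define
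\[
\omega^{\uparrow}_n(\e)=\sup\{\sM_\sigma(\sH):\sM_\tau(\sH)\le\e\},\qquad
\omega^{\downarrow}_n(\e)=\sup\{\sM_\tau(\sH):\sM_\sigma(\sH)\le\e\},
\]
where the suprema range over input spaces, admissible sets and distributions with $n$ classes. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\tau$ and $\sigma$.

\begin{theorem}[\textbf{Increasing the parameter}]\label{thm:up}
For all $n\ge2$ and $\e\in(0,1]$,
\[
\omega^\uparrow_n(\e)\asymp
\begin{cases}
\e & \tau\le1,\ \sigma<2\\
\min\big\{n^\kappa\e,\ \e^{\frac{\sigma-1}{\sigma-1+\kappa}}\big\} & 1<\tau<\sigma<2\\
\sqrt\e & \sigma=2.
\end{cases}
\]
\end{theorem}

The last case bears on the mean absolute error, whose $\sH$-consistency bound is linear while that of cross-entropy has a square root. The square root can reappear in the gap: $\sM_2$ can be of order $\sqrt{\sM_1}$.

\begin{theorem}[\textbf{Decreasing the parameter}]\label{thm:down}
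If $\tau\le1$ or $\sigma=2$, then $\inf_{\e>0}\omega^\downarrow_n(\e)>0$ for every $n\ge2$. If $1<\tau<\sigma<2$, then
\[
\omega^\downarrow_n(\e)\lesssim n^{\frac{\sigma-\tau}{2-\tau}}\,\e^{\frac{2-\sigma}{2-\tau}},
\]
with a matching lower bound for $\e\le n^{-\frac{\sigma-1}{2-\sigma}}$. In this case, $\inf_{\e>0}\sup_n\omega^\downarrow_n(\e)>0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:nonlinear}. They show that, on a given problem, the gaps of all generalized cross-entropy losses vanish together. In contrast, the gap of a convex $\ell_\tau$ can stay bounded away from zero while the gap for any given larger parameter tends to zero.

\section{Lower Bound for General Comp-Sum Losses}\label{sec:general}

By Theorem~\ref{thm:upper}, cross-entropy has the smallest normalized gap among the convex losses $\ell_\tau$. Can another choice of $\Phi_1$ and $\Phi_2$ do better without giving up convexity?

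We call the loss \eqref{eq:compsum} \emph{regular} if three conditions hold: $\Phi_1$ is infinitely differentiable on $[0,\infty)$, with $\Phi_1(0)=0$ and $\Phi_1'>0$; $\Phi_2$ is infinitely differentiable on $\Rset$, with $\Phi_2'<0$ and $\Phi_2(+\infty)=0$; and the loss is convex in $z$ for every $n\ge2$. With $\phi=\Phi_1\circ\Phi_2$, we set
\[
c_\ell=\frac{2\phi''(0)}{\phi'(0)^2},\qquad \sN_\ell=c_\ell\,\sM_\ell .
\]
For $\ell_\tau$ with $\tau\le 1$, this gives $c_\ell=c_\tau$. In general, if $\phi''(0)>0$, the binary transformation of \citet{bartlett2006} is $(1+o(1))\beta^2/c_\ell$ as $\beta\to0$, so no bound of the form \eqref{eq:source} can have a constant below $c_\ell$. For admissible $\sH$, rescaling the loss or its argument leaves $\sN_\ell$ unchanged.

\begin{theorem}[\textbf{Near-optimality of cross-entropy}]\label{thm:general}
Every regular comp-sum loss $\ell$ has at least one of the following properties:
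\begin{enumerate}
\item[(a)] for some $n$, dimension and distribution, $\sM_1(\Hlin)=0<\sM_\ell(\Hlin)$;
\item[(b)] for every $n$, distribution and admissible $\sH$, $\ \sN_\ell(\sH)\ge\frac12\sN_1(\sH)$.
\end{enumerate}
The statement is false if $\frac12$ is replaced by any larger constant.
\end{theorem}

A regular loss that gains more than a factor of two over cross-entropy on one problem must therefore lose an infinite factor on another. The proof, in Appendix~\ref{app:general}, classifies the losses for which (a) fails. Up to rescaling, such a loss is either some $\ell_\tau$ or a sum of pairwise losses, each minimized at the log-odds.

\section{Discussion}\label{sec:discussion}

\textbf{Deterministic labels.} Our examples have stochastic labels and do not contradict Theorem~4.2 or Lemma~4.3 of \citet{mao2023cross}. With deterministic labels and score vectors ranging over $[-\Lambda,\Lambda]^n$, the gap is $\inf_h\E[\Phi^\tau(\ell_0(h(x),y))-\Phi^\tau((n-1)e^{-2\Lambda})]$. Their Lemma~4.3, applied inside the expectation, then orders the actual gaps.

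\textbf{Closure under scaling.} This assumption cannot be dropped. Take $n=2$, the uniform distribution on $\sX=\{\pm1\}$, log-odds $(2-\tau)x$, and the scores $h_y(x)=b_y+w_yx$ with $|w_y|\le\frac12$. This set is symmetric and complete, and $\sM_\tau=0<\sM_\sigma$ for $\tau<\sigma<2$. For such sets, Theorem~\ref{thm:upper} compares $\sH$ with a rescaled copy of $\sH$.

\textbf{Future work.} Our results concern the gaps and the guarantees that depend on them. They do not order the zero-one errors of the surrogate minimizers. We also leave open the factor of two in Theorem~\ref{thm:tight}, and the order of $\omega^\downarrow_n(\e)$ for $\e$ above the range in Theorem~\ref{thm:down}. It would be interesting to know whether Theorem~\ref{thm:general} extends to convex losses that are not of the form \eqref{eq:compsum}.

\section{Conclusion}

We determined how the minimizability gaps of comp-sum losses compare. After normalization, they are ordered up to cross-entropy, which is nearly optimal among regular comp-sum losses. The normalized gaps of generalized cross-entropy lie below that of cross-entropy, but with many classes they obey no order among themselves.

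\appendix

\section{Related work}\label{app:related}

\textbf{Minimizability gaps.} $\sH$-consistency bounds and minimizability gaps are due to \citet{awasthi2022}; see \citet{zhong2025} for a comprehensive account. The closest work to ours is Section~4 of \citet{mao2023cross}, together with \citet{mao2024universal}, who compare upper bounds on the gaps and give conditions under which gaps are small. \citet{wang2023} study the calibration of general losses of the form \eqref{eq:compsum}.

\textbf{Proper losses and divergences.} For $\tau<2$, $\ell_\tau$ is the $\alpha$-loss with $\alpha=1/(2-\tau)$, whose conditional minimizer and minimal risk are known \citep{arimoto1971,sypherd2022}. Rescaling its argument gives a pseudospherical scoring rule, and the Bregman representation in Lemma~\ref{lem:taylor} is standard \citep{gneiting2007}. So is the idea of comparing divergences through their curvature. \citet{painsky2020} use it to bound, by a multiple of the relative entropy, the divergences of binary proper losses that are convex in the predicted probability, as well as certain separable divergences. Our divergences are not separable, and the dependence on $n$ in Theorem~\ref{thm:tight} has no binary counterpart. For binary-input symmetric channels, \citet{guillen2013} compare Gallager functions of different orders; this is related to the case of two classes and constant hypotheses.

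\textbf{Convex losses.} For two classes and the logit link, the factor $\frac12$ in Theorem~\ref{thm:general} follows from the convexity conditions of \citet{reid2010}. The new parts are the classification of the multi-class losses and the bound for all $n$. Our extremal example is a smoothed MadaBoost loss \citep{domingo2000}. One example in the proof of Theorem~\ref{thm:down} uses a distant mislabeled point against a convex loss, an idea found in \citet{long2010} and \citet{bendavid2012}.

\section{Proof of the comparison bound (Theorem~\ref{thm:upper})}\label{app:upper}

For $\tau<\sigma<2$, we use the following notation throughout the appendices:
\[
r=\frac1{2-\tau},\quad q=\tau-1=1-\frac1r,\quad r'=\frac1{2-\sigma},\quad q'=\sigma-1,\quad \gamma=\frac r{r'}\in(0,1).
\]
For $\tau\ge1$, we have $\kappa=q(1-\gamma)=(q'-q)(r-1)$. Let $\|p\|_r=(\sum_ip_i^r)^{1/r}$, and let $p^{[r]}$ be the probability vector proportional to $(p_i^r)_i$. For a probability vector $p$, a positive probability vector $\pi$ and $g\in\Rset^n$, define
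\[
D_\tau(p,\pi)=\sC_\tau(p,r\log\pi)-\sC_\tau^*(p),\qquad
Q_\tau(p;g)=2^\tau\|p\|_r\Var_{p^{[r]}}(g).
\]
Then $\sE_\tau(rh)=\E_x[D_\tau(p(x),\sm(h(x)))]$ for every $h$. Operations on vectors are taken coordinatewise.

\begin{lemma}\label{lem:taylor}
Let $\tau<2$. Then $\sC^*_\tau(p)=(1-\|p\|_r)/q$ for $\tau\ne1$, and $\sC_1^*$ is the Shannon entropy. With $p_t=\pi+t(p-\pi)$,
\[
c_\tau D_\tau(p,\pi)=\int_0^1(1-t)\,Q_\tau\Big(p_t;\frac{p-\pi}{p_t}\Big)\,dt .
\]
\end{lemma}

\begin{proof}
For $\tau\neq1$, the conditional risk is $(1-\sum_yp_ys_y^q)/q$, where $s=\sm(z)$. For positive $p$, it is strictly convex in $s$ and stationary on the simplex at $s=p^{[r]}$. The same holds for $\tau=1$. Labels of probability zero receive vanishing mass. This gives $\sC^*_\tau$.

The affine function $\sC_\tau(\cdot,r\log\pi)$ lies above $\sC^*_\tau$ and touches it at $\pi$, so it is the tangent at $\pi$. If $p$ is positive and $\sum_iv_i=0$, the second derivative of $-\sC^*_\tau$ at $p$ in the direction $v$ is $r\|p\|_r\Var_{p^{[r]}}(v/p)$. Since $c_\tau r=2^\tau$ and $\sC^*_\tau$ is continuous on the simplex, Taylor's formula proves the identity.
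\end{proof}

\begin{lemma}\label{lem:curv}
Let $\sigma\in[0,2)$ and $\tau<\sigma$. Then $Q_\sigma(p;g)\le(n/2)^\kappa Q_\tau(p;g)$ for all positive $p$ and all $g$.
\end{lemma}

\begin{proof}
Write $Q_\tau(p;g)=\min_{c\in\Rset}\sum_iw_i(g_i-c)^2$, with $w=2^\tau\|p\|_r\,p^{[r]}$. Define $w'$ in the same way for $\sigma$. Let
\[
s=p^{[r']},\qquad S=\sum_js_j^\gamma,\qquad Z=2^{\gamma-1}S=\sum_js_j(2s_j)^{\gamma-1}.
\]
We have $p^{[r]}=s^\gamma/S$, $\|p\|_r=\|p\|_{r'}S^{1/r}$ and $\sigma-\tau=(1-\gamma)(2-\tau)$. Therefore,
\[
\frac{w_i'}{w_i}=2^{\sigma-\tau}s_i^{1-\gamma}S^{\tau-1}=(2s_i)^{1-\gamma}Z^{\tau-1}.
\]
By concavity, $Z\le(n/2)^{1-\gamma}$. Hence $Z^{\tau-1}\le(n/2)^\kappa$ when $\tau\ge1$. Relabel so that $t=s_1$ is the largest coordinate of $s$.

Suppose first that $t\le\frac12$. Then $Z\ge1$, so $Z^{\tau-1}\le(n/2)^\kappa$ holds for $\tau<1$ too. Thus $w'_i\le(n/2)^\kappa w_i$ for all $i$, which suffices.

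Suppose now that $t>\frac12$. Put
\[
A=(2t)^{1-\gamma}Z^{\tau-1},\qquad B=(2-2t)^{1-\gamma}Z^{\tau-1},\qquad E=(1-t)A+tB.
\]
Then $w_1=w_1'/A$, $w_i\ge w_i'/B$ for $i\ge2$, and $B\le E$. Let $m$ and $V$ be the mean and variance of $g$ under $s$ conditioned on $i\ge2$. Since $w'$ is proportional to $s$,
\begin{align*}
\frac{Q_\tau(p;g)}{\sum_iw_i'}
&\ge\min_c\Big\{\frac tA(g_1-c)^2+\frac{1-t}B\big(V+(m-c)^2\big)\Big\}\\
&=\frac{(1-t)V}B+\frac{t(1-t)(g_1-m)^2}E\ \ge\ \frac{\Var_s(g)}E .
\end{align*}
Thus $Q_\sigma\le E\,Q_\tau$, and it remains to bound $E$. With $Z_2=\frac12\big((2t)^\gamma+(2-2t)^\gamma\big)$,
\[
E=Z^{\tau-1}Z_2\,\big(4t(1-t)\big)^{1-\gamma}.
\]
The concavity and subadditivity of $u\mapsto u^\gamma$ give $Z_2\le\min\{1,Z\}$. For $\tau\ge1$, it follows that $E\le(n/2)^\kappa$. For $\tau<1$, it follows that $E\le Z_2^\tau(4t(1-t))^{1-\gamma}$, which is at most one if $\tau\ge0$. If $\tau<0$, the AM--GM inequality $Z_2\ge(4t(1-t))^{\gamma/2}$ gives $E\le(4t(1-t))^{\sigma/2}\le1$.
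\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two lemmas give $c_\sigma D_\sigma(p,\pi)\le(n/2)^\kappa c_\tau D_\tau(p,\pi)$. Take $p=p(x)$ and $\pi=\sm(h(x)/r)$, and average over $x$. For admissible $\sH$, take the infimum over $h\in\sH$.
\end{proof}

\section{Proofs of tightness and attainability (Theorems~\ref{thm:tight} and~\ref{thm:profile})}\label{app:lower}

Fix $g=(1,-1,0,\dots,0)$. Call a positive probability vector $p$ \emph{balanced} if $n=2$ or $p_1=p_2$. Let $\sK_n$ be the set of finite positive combinations of the functions $\tau\mapsto Q_\tau(p;g)$ on $[0,2)$, with $p$ balanced.

\begin{lemma}\label{lem:network}
Let $T\subset[0,2)$ be finite, let $F_1,\dots,F_k\in\sK_n$ and let $\eta>0$. For arbitrarily large $\lambda$, there is a finitely supported distribution with $n$ classes such that $\sM_2(\Hlin)=0$ and
\[
\Big|\lambda\sN_\tau(\Hlin)-\Big(\sum_{j=1}^k\frac1{F_j(\tau)}\Big)^{-1}\Big|\le\eta\qquad\text{for all }\tau\in T.
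\]
\end{lemma}

\begin{proof}
We may assume $k\ge2$, by replacing $F_1$ with two copies of $2F_1$. Write $F_j(\tau)=\sum_{e\in I_j}\mu_eQ_\tau(p^e;g)$, where the index sets $I_j$ are disjoint with union $I$. By homogeneity, we may assume $\sum_{e\in I}\mu_e=1$.

\emph{Construction.} The inputs lie in $\Rset^I\oplus\Rset^{k-1}$. Let $(b_e)_{e\in I}$ and $v_1,\dots,v_{k-1}$ be bases of the two summands, and let $v_k=-\sum_{j<k}v_j$. For $e\in I_j$, give each of the two points $b_e\pm v_j$ mass $\mu_e/2$ and conditional distribution $\sm(\log p^e\pm\e g)$. All these points are distinct and non-zero. We let $\e\to0$.

Write a linear hypothesis as $x\mapsto rWx$, and parametrize it by
\[
Wb_e=\log p^e+\alpha_e,\qquad Wv_j=\e g+\delta_j .
\]
The vectors $\alpha_e,\delta_j\in\Rset^n$ are subject only to $\sum_j\delta_j=-k\e g$. At the point $x=b_e\pm v_j$, the prediction $\pi=\sm(Wx)$ satisfies $\log\pi-\log p(x)=\alpha_e\pm\delta_j$, up to a constant vector.

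\emph{Reduction to least squares.} The form $Q_\tau(p^e;\cdot)$ is positive definite modulo constant vectors. By Lemma~\ref{lem:taylor}, as $p$ and $\pi$ tend to $p^e$,
\begin{equation}\label{eq:local}
c_\tau D_\tau(p,\pi)=\big(\tfrac12+o(1)\big)\,Q_\tau(p^e;\log\pi-\log p).
\end{equation}
The choice $\alpha_e=0$, $\delta_j=-\e g$ has excess risk $O(\e^2)$, so only hypotheses with excess risk $O(\e^2)$ matter. For these, $\pi\to p^e$ uniformly at the points $b_e\pm v_j$. Indeed, the conditional risk is jointly lower semicontinuous in $p$ and in the softmax vector, which ranges over a compact simplex, and it has a unique minimizer when $p=p^e$. This argument does not require convexity in $W$. Thus \eqref{eq:local} applies to all these hypotheses, and the parallelogram law gives
\begin{equation}\label{eq:ls}
\sN_\tau=\big(\tfrac12+o(1)\big)\min_{\alpha,\delta}\sum_j\sum_{e\in I_j}\mu_e\big[Q_\tau(p^e;\alpha_e)+Q_\tau(p^e;\delta_j)\big].
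\end{equation}

\emph{Solution.} We may take $\alpha_e=0$. Write $\delta_j=a_jg+z_j$, where the first two coordinates of $z_j$ are equal. Since $p^e$ is balanced, $g$ and $z_j$ are uncorrelated under $(p^e)^{[r]}$. So we may take $z_j=0$. By the Cauchy--Schwarz inequality, the minimum of $\sum_jF_j(\tau)a_j^2$ subject to $\sum_ja_j=-k\e$ is $k^2\e^2/\sum_jF_j(\tau)^{-1}$. This gives the required approximation, with $\lambda=2/(k\e)^2$.

\emph{The gap $\sM_2$.} The derivation of \eqref{eq:ls} did not use balance, and the minimum in \eqref{eq:ls} is $\e^2$ times a continuous function of the vectors $p^e$. Before letting $\e\to0$, we may therefore move each $p^e$ slightly, so that it has a unique largest coordinate. For small $\e$, the linear hypothesis with scores $\log p^e$ at $b_e\pm v_j$ then ranks the most likely label strictly first at every point. Scaling it up shows that $\sM_2=0$.
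\end{proof}

\begin{lemma}\label{lem:generators}
For every $n\ge2$, the set $\sK_n$ contains:
\begin{enumerate}
\item[(i)] a sequence of functions that tends pointwise to $1$;
\item[(ii)] a sequence of functions $F$ with $F(\tau)/F(\sigma)\to\infty$ for all $\tau<\sigma$;
\item[(iii)] if $n\ge3$, for any given $1<\tau<\sigma<2$, a function $F$ with $F(\sigma)/F(\tau)\ge\frac12(n/2)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=2$ and $p\propto(1,u)$, the function $Q_\tau(p;g)$ is proportional to $u^r\big(2/(1+u^r)\big)^\tau$. Taking $u=1$ gives (i), and $u\to0$ gives (ii).

For $n\ge3$ and $p\propto(1,1,u,\dots,u)$, we have $Q_\tau(p;g)=4p_1(2p_1^{[r]})^{\tau-1}$. With $L=(n-2)/2$, this is proportional to
\[
F(\tau)=(1+Lu^r)^{1-\tau}.
\]
Letting $u\to0$ gives (i). As $u\to\infty$, $F(\tau)$ is of order $u^{1-r}$, which gives (ii). For (iii), choose $u$ with $Lu^{r'}=1$. Then $F(\sigma)=2^{1-\sigma}\ge\frac12$, and $F(\tau)=(1+L^{1-\gamma})^{-q}\le(1+L)^{-q(1-\gamma)}=(n/2)^{-\kappa}$.
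\end{proof}

\begin{lemma}\label{lem:three}
For every $n\ge2$ and $\beta\in(0,\frac12]$, there is a distribution on three points of $\Rset^2\setminus\{0\}$ such that $\sM_2(\Hlin)=\beta/3$ and $\sM_\tau(\Hlin)\lesssim\beta^2$ for each $\tau\in[0,2)$.
\end{lemma}

\begin{proof}
Give equal mass to $(-1,1)$, $(0,1)$ and $(1,1)$. Let $p=(\frac{1+\beta}2,\frac{1-\beta}2,0,\dots,0)$ at the outer points, and exchange the first two coordinates at the middle point. A linear hypothesis can give labels $1$ and $2$ equal scores while sending all other scores to $-\infty$. Lemma~\ref{lem:taylor} with two classes then gives $\sM_\tau\lesssim\beta^2$.

Always predicting label $1$ gives $\sM_2\le\beta/3$. Conversely, the conditional excess risk for $\ell_2$ is at least $\beta(1-s_y)$, where $y$ is the most likely label and $s$ is the softmax vector. Let $a$ be the value of $s_1/(s_1+s_2)$ at the middle point, so that $1-s_2\ge a$ there. By linearity, this ratio is at most $a$ at one of the outer points, where $1-s_1\ge1-a$. Adding the two contributions gives $\sM_2\ge\beta/3$.
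\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, apply Lemma~\ref{lem:network} with $k=1$ and $T=\{\tau,\sigma\}$ to the functions in Lemma~\ref{lem:generators}(i) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
The conditions are necessary by Theorem~\ref{thm:upper}. For sufficiency, assume first that $2\notin T$. We show that two kinds of indicator functions on $T$ can be approximated by functions $1/F$ with $F\in\sK_n$.

\emph{Steps $1_{\tau\ge t}$, for $t\in T$ and any $n$.} If $t=\min T$, use Lemma~\ref{lem:generators}(i). Otherwise, choose $t'$ strictly between $t$ and its predecessor in $T$. Normalize the sequence in (ii) to equal one at $t'$, and add it to the sequence in (i). On $T$, the sum tends to $\infty$ below $t$ and to $1$ elsewhere.

\emph{Spikes $1_{\tau=t}$, for $t\in T\cap(1,2)$ and large $n$.} We may assume $|T|\ge2$. Fix $R>0$. For each $t'\in T\setminus\{t\}$ and all large $n$, some $F\in\sK_n$ has $F(t)=1$ and $F(t')\ge R$. This follows from (ii) if $t'<t$, and from (iii) if $t'>t$. The average of these functions equals $1$ at $t$ and is at least $R/|T|$ on the rest of $T$. Now let $R$ be large.

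Let $t_1<\dots<t_m$ be the elements of $T\cap[0,1]$. Put $a_i=1/f(t_i)$ and $a_0=0$. Then, on $T$,
\[
\frac1{f(\tau)}=\sum_{i=1}^m(a_i-a_{i-1})1_{\tau\ge t_i}+\sum_{t\in T\cap(1,2)}\Big(\frac1{f(t)}-a_m\Big)1_{\tau=t},
\]
and the assumption on $f$ makes every coefficient non-negative. Thus $1/f$ is approximated arbitrarily well by sums $\sum_j1/F_j$, with all $F_j$ in a common $\sK_n$. Lemma~\ref{lem:network} shows that $f$ is attainable. If $f$ is non-increasing, then $1/f$ is a non-negative combination of steps alone, and $n=2$ suffices.

Now let $2\in T$. If $T=\{2\}$, use Lemma~\ref{lem:three}. Otherwise, take the distribution just constructed for $T\setminus\{2\}$, with $\lambda$ large, and that of Lemma~\ref{lem:three} with $\beta=3f(2)/\lambda$. Place them in complementary coordinate subspaces and mix them with equal weights. A linear hypothesis can be chosen independently on the two subspaces, so each gap of the mixture is the average of the two gaps. Hence $2\lambda\sN_2=f(2)$. For $\tau<2$, the second component contributes only $O(1/\lambda)$ to $2\lambda\sN_\tau$.
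\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
For $\sigma=2$, the condition fails, and so does the inequality, by Lemma~\ref{lem:three}. Let $\sigma<2$. If $c_\sigma<c_\tau$, the inequality fails because $K\ge1$ in Theorem~\ref{thm:tight}. If $c_\sigma\ge c_\tau$, then $\tau<1$, since $c_\tau$ is strictly decreasing on $[1,2)$. Theorem~\ref{thm:upper} then gives the inequality.
\end{proof}

\section{Proofs of the non-linear comparisons (Theorems~\ref{thm:up} and~\ref{thm:down})}\label{app:nonlinear}

For non-negative vectors $p$ and $u$, let $S_r(p,u)=\sum_i(p_i^{r/2}-u_i^{r/2})^2$.

\begin{lemma}\label{lem:hell}
For $1<\tau<2$, we have $D_\tau(p,\pi)\asymp\|p\|_r^{1-r}\min_{\lambda\ge0}S_r(p,\lambda\pi)$. In particular, $D_\tau(p,\pi)\lesssim\|p\|_r$.
\end{lemma}

\begin{proof}
With $a=p^{[r]}$ and $b=\pi^{[r]}$,
\[
D_\tau(p,\pi)=\frac{\|p\|_r}q\sum_i\big[(1-q)a_i+qb_i-a_i^{1-q}b_i^q\big].
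\]
The ratio of the bracket to $(\sqrt{a_i}-\sqrt{b_i})^2$ extends to a positive continuous function of $a_i/(a_i+b_i)\in[0,1]$. Thus $D_\tau\asymp\|p\|_r\|\sqrt a-\sqrt b\|_2^2$. The unit vectors $\sqrt a$ and $\sqrt b$ make an angle $\theta\le\pi/2$. Their squared distance is $4\sin^2(\theta/2)\asymp\sin^2\theta$, while $\min_\lambda S_r(p,\lambda\pi)=\|p\|_r^r\sin^2\theta$.
\end{proof}

\textbf{Two-point problems.} Several examples have two inputs, and $\sH$ consists of all hypotheses that take the same value at both. This set is admissible. If $a,b\in\Rset_+^n$ list the joint probabilities of each input with the labels, Lemma~\ref{lem:taylor} gives
\begin{equation}\label{eq:mink}
\sM_\tau=\big(\|a\|_r+\|b\|_r-\|a+b\|_r\big)/q\qquad(\tau<2,\ \tau\ne1).
\end{equation}
We can \emph{dilute} a problem by adding an input of mass $1-\mu$ with unconstrained scores. This multiplies every gap by $\mu$.

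\begin{proof}[Proof of Theorem~\ref{thm:up}]
\emph{Case $\tau\le1$, $\sigma<2$.} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, dilute the two-point problem with $a=(\frac12,0,\dots,0)$ and $b=(0,\frac12,0,\dots,0)$. Its gaps are positive and do not depend on $n$.

\emph{Case $1<\tau<\sigma<2$: upper bound.} The bound $n^\kappa\e$ follows from Theorem~\ref{thm:upper}. For the other bound, let $P=\|p\|_{r'}$, and let $u=\lambda\pi$ attain the minimum in Lemma~\ref{lem:hell} for $\tau$. We claim that
\[
D_\sigma(p,\pi)\lesssim P^{1-r}S_r(p,u).
\]
Note that $p_i\le P$ for all $i$. If $u_i\le2P$ for all $i$, the mean value theorem gives $S_{r'}(p,u)\lesssim P^{r'-r}S_r(p,u)$, and the claim follows from Lemma~\ref{lem:hell}. Otherwise $S_r(p,u)\gtrsim P^r$, and the claim follows from $D_\sigma\lesssim P$.

Since $\|p\|_1=1$, H\"older's inequality gives $\|p\|_r\le P^{q/q'}$. Hence
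\[
D_\sigma\lesssim(\|p\|_r/P)^{r-1}D_\tau\le P^{-\kappa/q'}D_\tau .
\]
Using $D_\sigma\lesssim P$ once more, we obtain $D_\sigma\lesssim D_\tau^{q'/(q'+\kappa)}$. Jensen's inequality transfers this bound to the gaps.

\emph{Case $1<\tau<\sigma<2$: lower bound.} For an integer $1\le k\le n-1$, let $u=k^{-1/r'}$. Take
\[
a=(2,0,u,\dots,u,0,\dots,0)/Z,\qquad b=(0,2,u,\dots,u,0,\dots,0)/Z,
\]
with $k-1$ entries equal to $u$ and $Z=4+2(k-1)u\asymp k^{q'}$. Put $v=(k-1)u^r$, so that $1+v\asymp k^{1-\gamma}$. By \eqref{eq:mink},
\[
\sM_\tau=\frac{2}{qZ}\big[(2^r+v)^{1/r}-(2+v)^{1/r}\big]\asymp\frac{(1+v)^{-q}}Z\asymp k^{-q'-\kappa}.
\]
Since $(k-1)u^{r'}<1$, the same computation gives $\sM_\sigma\asymp k^{-q'}$. Choose $k=\min\{n-1,\lfloor\e^{-1/(q'+\kappa)}\rfloor\}$, and dilute with $\mu=c\,\e\,k^{q'+\kappa}$ for a small constant $c\le1$. Then $\mu\le1$, $\sM_\tau\le\e$ and $\sM_\sigma\asymp\e k^\kappa$, which is the stated order.

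\emph{Case $\sigma=2$.} The lower bound follows from Lemma~\ref{lem:three}. For the upper bound, we may assume $\tau>1$, since $\sM_{3/2}\lesssim\sM_\tau$ for $\tau\le1$. Let $p_1$ be the largest coordinate of $p$, let $j$ be any maximizer of $\pi$, and put $\beta_j=p_1-p_j$. Since $\pi_j\ge\pi_1$, for every $\lambda\ge0$,
\[
S_r(p,\lambda\pi)\ge\tfrac12\big(p_1^{r/2}-p_j^{r/2}\big)^2\ge\tfrac12p_1^r\big(1-\sqrt{p_j/p_1}\big)^2\ge\tfrac18p_1^{r-2}\beta_j^2 .
\]
Moreover, $\|p\|_r\le p_1^q$, so $\|p\|_r^{1-r}p_1^{r-2}\ge p_1^{q-1}\ge1$. By Lemma~\ref{lem:hell}, $\beta_j\lesssim\sqrt{D_\tau(p,\pi)}$. As $\lambda\to\infty$, the conditional excess $\ell_2$-risk of the scores $\lambda\log\pi$ tends to the average of $\beta_j$ over the maximizers $j$. Bounded convergence and Jensen's inequality give $\sM_2\lesssim\sqrt{\sM_\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
\emph{The power bound.} Let $1<\tau<\sigma<2$. The inequality $|a^\gamma-b^\gamma|\le|a-b|^\gamma$ and concavity give $S_r\le n^{1-\gamma}S_{r'}^\gamma$. By Lemma~\ref{lem:hell} and $\|p\|_{r'}\le\|p\|_r\le1$,
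\[
D_\tau\lesssim n^{1-\gamma}\|p\|_r^{1-r}\|p\|_{r'}^{r-\gamma}D_\sigma^\gamma\le n^{1-\gamma}D_\sigma^\gamma .
\]
Jensen's inequality gives $\omega_n^\downarrow(\e)\lesssim n^{1-\gamma}\e^\gamma$, which is the stated bound.

For the matching example, take $a=(1,0,\dots,0)/Z$ and $b=(1,u,\dots,u)/Z$ with $u\le1/n$, so that $Z\in[2,3]$. With $v=(n-1)u^r\le1$, equation \eqref{eq:mink} gives
\[
qZ\,\sM_\tau=1+(1+v)^{1/r}-(2^r+v)^{1/r}.
\]
The right-hand side vanishes at $v=0$ and has a positive continuous derivative on $[0,1]$. Thus $\sM_\tau\asymp nu^r$, and likewise $\sM_\sigma\asymp nu^{r'}$. Choose $u=(c\e/n)^{1/r'}$ for a small constant $c$. This is at most $1/n$ when $\e\le n^{1-r'}$, which is the stated range.

\emph{The case $\sigma=2$.} Lemma~\ref{lem:network} provides a problem with $\sM_2=0<\sM_\tau$.

The two remaining claims use $\Hlin$ on $\Rset^2$, with hypotheses written as $rWx$. Both examples contain the points $(\pm1,1)$, each of mass at least $\frac14$. At these points, only labels $1$ and $2$ occur, with log-odds $\pm1$. Fix $\eta\in(0,1)$. Say that $W$ \emph{fits} if $(Wx)_1-(Wx)_2$ is within $\eta$ of the log-odds at both points. Deleting the other labels from the softmax can only reduce the loss at these points. Hence a matrix that does not fit has excess $\ell_\tau$-risk at least some $c_0>0$, which depends only on $\eta$ and $\tau$. If $W$ fits, its first column $w$ satisfies $|w_1-w_2-1|\le\eta$.

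For $\ell_\sigma$, we use the scores $r'W^*x$, where $W^*$ has columns $(\frac12,-\frac12,0,\dots,0)$ and $(0,0,-R,\dots,-R)$, and $R\to\infty$. Their excess risk at the two points tends to zero.

\emph{The case $\tau\le1$, $\sigma<2$.} For large $L$, add the point $(L,1)$ with label $2$ and mass $\mu=1/\Phi^\tau(e^{r(1-\eta)L})$. If $W$ fits, then $(Wx)_1-(Wx)_2\ge(1-\eta)L$ at this point, which therefore contributes at least $1$ to the excess risk. Thus
\[
\sM_\tau\ge\min\{c_0,1\},\qquad \sM_\sigma\le\frac{\Phi^\sigma(e^{r'L})}{\Phi^\tau(e^{r(1-\eta)L})}.
\]
If $\tau=1$, the numerator is bounded and the denominator diverges as $L\to\infty$. If $\tau<1$, the denominator is of order $e^{(1-r)(1-\eta)L}$, and the numerator is $O(Le^{\max\{1-r',0\}L})$. For small $\eta$, the ratio tends to zero in both cases.

\emph{The case $1<\tau<\sigma<2$ with $n$ unrestricted.} Choose $\eta$ with $r(1+\eta)<r'$, and let $n=2+\lceil e^{r(1+\eta)L/2}\rceil$. Add $(L,0)$ with label $1$ and $(-L,0)$ with label $2$, each of mass $\frac14$. Write the losses at these points as $\Phi^\tau(U)$ and $\Phi^\tau(U')$. If $W$ fits, then
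\[
U+U'\ge\sum_{j\ge3}\big(e^{-r(w_1-w_j)L}+e^{-r(w_j-w_2)L}\big)\ge2(n-2)e^{-r(w_1-w_2)L/2}\ge2 .
\]
Thus $\sM_\tau\ge\min\{c_0,\Phi^\tau(1)/4\}$. On the other hand, $\Phi^\sigma(u)\le u$ gives $\sM_\sigma\le ne^{-r'L/2}$, which tends to zero as $L\to\infty$.
\end{proof}

\section{Proof of the lower bound for general comp-sum losses (Theorem~\ref{thm:general})}\label{app:general}

Write $\psi(t)=\Phi_2(-t)$. After rescaling the argument of $\Phi_1$, we may assume $\psi(0)=1$. Let $G(u)=\log\Phi_1'(u-1)$ for $u\ge1$.

\begin{lemma}\label{lem:equation}
Suppose that $\ell$ is regular and that (a) fails. Then there is $\rho\ne0$ such that, for all integers $a,b\ge1$ and all $t\in\Rset$,
\begin{equation}\label{eq:functional}
G\big(a+b\psi(t)\big)-G\big(b+a\psi(-t)\big)=k(t),\qquad\text{where } k(t)=\frac t\rho+\log\frac{\psi'(-t)}{\psi'(t)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. Let $x$ be standard Gaussian in $\Rset^n$, and let $p(x)=\sm(x)$. Then $\sM_1(\Hlin)=0$, and hence $\sM_\ell(\Hlin)=0$.

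Since $\ell$ depends only on score differences, we may restrict to matrices $W$ whose columns each sum to zero. The $\ell$-risk is convex in $W$, finite at $W=0$, and lower semicontinuous by Fatou's lemma. It is also coercive. Indeed, $\ell(z,y)\ge\phi(z_y-z_j)\ge|\phi'(0)|(z_j-z_y)$ for $j\neq y$, so
\[
\sC_\ell(p,z)\ge|\phi'(0)|\,\big(\min_yp_y\big)\big(\max_jz_j-\min_jz_j\big).
\]
Thus a minimizer exists. Averaging its conjugates by permutation matrices gives a minimizer that commutes with all permutations. Its scores are $\rho_nx$, up to a constant vector, for some $\rho_n\in\Rset$.

Since the gap is zero, $\rho_nx$ is a stationary point of $\sC_\ell(p(x),\cdot)$ for almost every $x$, and by continuity for every $x$. The zero vector is stationary only for uniform $p$, so $\rho_n\ne0$. For $z\in\Rset^n$ and $j\neq y$, put
\[
J_{yj}=e^{z_y/\rho_n}\,\Phi_1'\Big(\sum_{i\ne y}\psi(z_i-z_y)\Big)\,\psi'(z_j-z_y)>0 .
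\]
Stationarity says that
\begin{equation}\label{eq:flow}
\sum_{j\ne y}J_{yj}=\sum_{j\ne y}J_{jy}\qquad\text{for all $y$ and all $z$.}
\end{equation}
Taking $a$ scores equal to $0$ and $b=n-a$ scores equal to $t$ gives \eqref{eq:functional}, with $\rho_{a+b}$ in place of $\rho$.

It remains to show that $\rho_n=\rho_{n-1}$ for $n\ge3$. The function $\phi$ is convex, decreasing and bounded below, so $\phi'(+\infty)=0$. As $\Phi_1'(0)>0$, this implies $\psi'(-\infty)=0$. Let $z_n\to-\infty$. Then $J_{yn}\to0$ for all $y<n$. By \eqref{eq:flow} for label $n$, also $J_{ny}\to0$. In the limit, \eqref{eq:flow} holds for $n-1$ labels with the value $\rho_n$. Hence \eqref{eq:functional} with $a+b=n-1$ holds for both $\rho_n$ and $\rho_{n-1}$, and these must be equal.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $\ell$ is regular and that (a) fails. Then, after rescaling the loss and its argument, either $\ell=\ell_\tau$ for some real $\tau\le1$, or
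\begin{equation}\label{eq:pairwise}
\ell(z,y)=\sum_{j\ne y}\psi(z_j-z_y),\qquad\text{with $\psi$ convex and }\psi'(t)=e^t\psi'(-t).
\end{equation}
\end{lemma}

\begin{proof}
Define $\tau=-k'(0)/\psi'(0)$ and $\widetilde G(u)=G(u)+\tau\log u$. We first show that $\widetilde G$ has a finite limit at infinity.

Let $m$ be a large integer, and let $u=m+\delta$ with $|\delta|\le1$. Define $t$ by $1+(m-1)\psi(t)=u$, and put $u'=m-1+\psi(-t)$. Uniformly in $\delta$,
\[
t=\frac{\delta}{m\psi'(0)}+O\Big(\frac{|\delta|}{m^2}\Big),\qquad
u'-m=O\Big(\frac{|\delta|}m\Big),\qquad
\log\frac u{u'}=\frac\delta m+O\Big(\frac{|\delta|}{m^2}\Big).
\]
The function $k$ is smooth and $k(0)=0$. So \eqref{eq:functional}, with $a=1$ and $b=m-1$, gives $G(u)-G(u')=-\tau\delta/m+O(|\delta|/m^2)$. Therefore $\widetilde G(u)-\widetilde G(u')=O(|\delta|/m^2)$. For large $m$, we have $|u'-m|\le|\delta|/2$. Iterating the map $u\mapsto u'$ and using the continuity of $\widetilde G$, we obtain $\widetilde G(u)-\widetilde G(m)=O(m^{-2})$ on $[m-1,m+1]$. These errors are summable in $m$, so the limit exists.

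Now replace $(a,b)$ by $(ma,mb)$ in \eqref{eq:functional}, and let $m\to\infty$. This gives
\begin{equation}\label{eq:limit}
k(t)=-\tau\log\frac{a+b\psi(t)}{b+a\psi(-t)}\qquad\text{for all integers }a,b\ge1.
\end{equation}
Substituting back into \eqref{eq:functional} yields $\widetilde G(a+b\psi(t))=\widetilde G(b+a\psi(-t))$. Given $u>1$, take $a=1$, take $b$ large, and choose $t$ with $1+b\psi(t)=u$. Letting $b\to\infty$ shows that $\widetilde G(u)$ equals the limit at infinity. Thus $\widetilde G$ is constant, and $\Phi_1$ is a positive multiple of $\Phi^\tau$.

If $\tau=0$, then $\Phi_1$ is linear and $\psi$ is convex. By \eqref{eq:limit}, $k=0$, that is, $\psi'(t)=e^{t/\rho}\psi'(-t)$. Convexity forces $\rho>0$, and rescaling gives \eqref{eq:pairwise}.

If $\tau\ne0$, let $b/a$ tend to $\infty$ and to $0$ in \eqref{eq:limit}. We obtain $k(t)=-\tau\log\psi(t)$ and $\psi(t)\psi(-t)=1$. Differentiating the second identity gives $\psi'(-t)/\psi'(t)=\psi(t)^{-2}$. The definition of $k$ then yields $t/\rho=(2-\tau)\log\psi(t)$. Thus $\psi$ is an increasing exponential, and $\ell$ is a rescaling of $\ell_\tau$. A non-constant convex function on $\Rset^n$ is unbounded, so $\tau\le1$.
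\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that (a) fails, and apply Lemma~\ref{lem:rigid}. If $\ell=\ell_\tau$ with $\tau\le1$, Theorem~\ref{thm:upper} gives $\sN_\ell\ge\sN_1$.

Otherwise, \eqref{eq:pairwise} holds. Then $\psi''(0)=\psi'(0)/2$, so $c_\ell=1/\psi'(0)$. For positive $p$, the numbers $a_{ij}=p_i\psi'(\log(p_j/p_i))$ are symmetric in $i$ and $j$. Hence $\log p$ is a stationary point, and thus a minimizer, of $\sC_\ell(p,\cdot)$. As in Lemma~\ref{lem:taylor}, $\sC_\ell(\cdot,\log\pi)$ is the tangent to $\sC^*_\ell$ at $\pi$. In a direction $v$ with $\sum_iv_i=0$, and with $g=v/p$, the second derivatives of $-\sC_\ell^*$ and $-\sC^*_1$ at $p$ are, respectively,
\begin{equation}\label{eq:forms}
\sum_{i<j}a_{ij}(g_i-g_j)^2\qquad\text{and}\qquad\sum_{i<j}p_ip_j(g_i-g_j)^2=\Var_p(g).
\end{equation}
Since $\psi'$ is non-decreasing, $c_\ell\,a_{ij}\ge\min\{p_i,p_j\}\ge p_ip_j$. The function $\sC^*_\ell$ is concave and upper semicontinuous, and hence continuous along segments of the simplex. Taylor's formula therefore applies up to the boundary, and gives $c_\ell\,\sE_\ell(h)\ge\sE_1(h)$ for all $h$. As $c_1=2$, this proves (b).

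To see that $\frac12$ is optimal, fix $\nu\ge1$. Take the loss \eqref{eq:pairwise} with
\[
\psi(t)=\int_{-\infty}^t(1+e^{-\nu v})^{-1/\nu}\,dv .
\]
This loss is regular, with $c_\ell=2^{1/\nu}$ and $a_{ij}\le\min\{p_i,p_j\}$. Since $\sum_ip_ig_i=0$, the first form in \eqref{eq:forms} is at most $2n\sum_ip_ig_i^2=2n\Var_p(g)$. Thus $\sM_\ell\le2n\sM_1$ on every problem, and (a) fails.

Now take a two-point problem with $n=2$, in which label $2$ has conditional probabilities $u/2$ and $u$ at the two inputs. The gaps $\sM_\ell$ and $\sM_1>0$ are the Jensen gaps of $\sC^*_\ell$ and $\sC^*_1$. For $p_2\le u$, we have $c_\ell\,a_{12}\le2^{1/\nu}p_1p_2/(1-u)$. By \eqref{eq:forms},
\[
\sN_\ell\le\frac{2^{1/\nu}}{2(1-u)}\,\sN_1 .
\]
The factor tends to $\frac12$ as $\nu\to\infty$ and $u\to0$.
\end{proof}

\end{document}
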